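# Weighted means in a general iterative method for two maximal monotone operators and 2-generalized hybrid mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree and Boonkong used Cesàro means of a 2-generalized hybrid mapping $T$ in a Hilbert space to solve a hierarchical variational inequality over $F(T)\cap(A+B)^{-1}0\cap F^{-1}0$. We ask which other means can be used. Consider weight matrices that are *diffuse* (the largest entry of a row tends to zero) and *thick* (in a precise sense, no sparser than the squares). For these we prove that the method converges strongly, for all data and all sequences of row indices tending to infinity, if and only if three explicit conditions hold. They concern exponential sums, residues modulo 4, and the reciprocals of odd gaps. The conditions are necessary for every diffuse matrix. In particular, means along $\lfloor i^c\rfloor$, $c\ge1$, can be used for all data exactly when $c<2$. The triangular numbers can be used, but the squares and the cubes cannot.

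**Keywords:** 2-generalized hybrid mapping; maximal monotone operator; hierarchical variational inequality; summability method

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. Consider the inequality
$$\sum_{i=0}^2p_i\|T^ix-Ty\|^2\le\sum_{i=0}^2q_i\|T^ix-y\|^2\qquad(x,y\in C)\tag{1.1}$$
with real coefficients, and put $P(z)=\sum p_iz^i$, $Q(z)=\sum q_iz^i$. A mapping satisfying (1.1) is called *2-generalized hybrid* [1] if $P(1)=Q(1)=1$, and *generalized hybrid* [2] if in addition $p_2=q_2=0$. The latter class contains the nonexpansive and the nonspreading mappings. The weaker requirement $P(1)=1\ge Q(1)$ defines the *normally 2-generalized hybrid* mappings of Kondo and Takahashi [3]. Mappings in these three classes need not be continuous.

Baillon [4] proved that the Cesàro means of a bounded orbit of a nonexpansive mapping converge weakly to a fixed point. Shimizu and Takahashi [5] combined such means with Halpern's iteration [6], and Hojo, Takahashi and Termwuttipong [7] did so for 2-generalized hybrid mappings. Lin and Takahashi [8] treated hierarchical variational inequalities over common zeros of monotone operators. Wangkeeree and Boonkong [9] joined these two lines of work under the following hypotheses.

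**(H1)** $A:C\to H$ is $\alpha$-inverse strongly monotone, $\alpha>0$. The operators $B$ and $F$ are maximal monotone with domains in $C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$, $T_r=(I+rF)^{-1}$. The set $\Omega=F(T)\cap(A+B)^{-1}0\cap F^{-1}0$ is nonempty.

**(H2)** $g:H\to H$ is a $\kappa$-contraction, $V:H\to H$ is $\bar\gamma$-strongly monotone and $L$-Lipschitzian, and $0<\gamma\kappa<\bar\gamma$.

**(H3)** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$; $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$; and $\inf r_n>0$.

We write $x^*$ for the unique point of $\Omega$ with
$$\langle(V-\gamma g)x^*,x-x^*\rangle\ge0\qquad(x\in\Omega).\tag{1.2}$$
A *weight matrix* is an array $a=(a_{m,k})_{m\ge1,k\ge0}$ of nonnegative numbers whose rows sum to 1. Given integers $m_n\to\infty$ and $x_1\in H$, consider the scheme
$$\begin{cases}z_n=J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n,\\ y_n=\sum_{k\ge0}a_{m_n,k}T^kz_n,\\ x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nV)y_n.\end{cases}\tag{1.3}$$

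**Theorem 1.1** ([9, Theorem 3.1]). *Let $T$ be 2-generalized hybrid and assume* (H1)–(H3). *If $m_n=n$ and $a_{m,k}=1/m$ for $0\le k<m$, then $x_n\to x^*$.*

Cesàro means have been replaced in related results by *strongly regular* ones, for which $\sum_k|a_{m,k+1}-a_{m,k}|\to0$. See Brézis and Browder [10] for the ergodic theorem, and Hojo [11] and Takahashi [12] for Halpern-type theorems for discontinuous mappings. These results rest on the asymptotic invariance of the means. Kondo and Takahashi [13] proved Halpern-type theorems for normally 2-generalized hybrid mappings, including one that uses only $x$, $Tx$ and $T^2x$. We know of no earlier characterization of the means that work for 2-generalized hybrid mappings.

In this paper we give one for a large class of matrices. Call $a$ *admissible* if (1.3) converges strongly to $x^*$ for all $H$ and $C$, every normally 2-generalized hybrid $T$, all data satisfying (H1)–(H3), all $x_1$ and all $m_n\to\infty$. Write $a_m(S)=\sum_{k\in S}a_{m,k}$.

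**Definition 1.2.** A weight matrix is *diffuse* if $\sup_ka_{m,k}\to0$. It is *thick* if there is $\delta\in(0,1)$ with the following property: for each $M$ and all sufficiently large $m$, every finite $S$ with $a_m(S)\ge1-\delta$ has a subset $S'$ with $|S'|\ge M$ and $\operatorname{diam}S'\le|S'|^2/\delta$.

A *gap* of a finite set $S$ of integers is a pair $k<k'$ of successive elements of $S$. It is *odd* if its length $k'-k$ is odd. Put
$$\omega(S)=\sum_{\text{odd gaps }(k,k')}\frac1{k'-k}.$$
With $\mathbb T$ the unit circle, our conditions are the following.

**(W1)** $\limsup_m\big|\sum_ka_{m,k}\zeta^k\big|<1$ for every $\zeta\in\mathbb T\setminus\{1\}$.

**(W2)** $\limsup_ma_m(\{k:k\equiv r\text{ or }r+1\pmod4\})<1$ for $r=0,1,2,3$.

**(W3)** There is $\delta\in(0,1)$ such that, for all large $m$, every finite $S$ with $a_m(S)\ge1-\delta$ satisfies $\omega(S)\ge\delta$.

We prove that *a diffuse thick matrix is admissible if and only if it satisfies* (W1)–(W3). This contains Theorem 1.1 and covers all strongly regular matrices. It also covers matrices for which even the linear mean ergodic theorem is false. Conditions (W2) and (W3) are not needed for generalized hybrid mappings; they come from the terms with $T^2x$ in (1.1). In Section 4 we decide admissibility for the means along all increasing polynomial sequences and all sequences $\lfloor i^c\rfloor$, $c\ge1$, whether thick or not.

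We do not treat non-diffuse matrices, such as the three-term means of [13]. We also leave open whether thickness can be omitted in general.

## 2 Preliminaries

We use the following standard facts; see [14]. Resolvents are firmly nonexpansive. The graph of a maximal monotone operator is sequentially closed for the weak topology in the first variable and the norm topology in the second. We have $F^{-1}0=F(T_r)$ and $(A+B)^{-1}0=F(J_\lambda(I-\lambda A))$, and these sets are closed and convex.

Following Takahashi and Takeuchi [15], call $c\in H$ *attractive* if $\|Ty-c\|\le\|y-c\|$ for all $y\in C$. The attractive points form a closed convex set, and those in $C$ are fixed points. Let $T$ be normally 2-generalized hybrid. Taking $x=c\in F(T)$ in (1.1) gives
$$\|Ty-c\|^2\le Q(1)\|y-c\|^2.\tag{2.1}$$
So fixed points are attractive, and $F(T)$ is closed and convex. Since $V-\gamma g$ is strongly monotone and Lipschitzian, (1.2) has exactly one solution, which is the unique fixed point of $P_\Omega(I-V+\gamma g)$; see [8].

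The next lemma takes the place of the mean ergodic theorem.

**Lemma 2.1.** *Let $a$ be a diffuse thick weight matrix satisfying* (W1)–(W3), *and let $T:C\to C$ be normally 2-generalized hybrid with $F(T)\neq\emptyset$. Let $\{z_n\}\subset C$ be bounded, $m_n\to\infty$ and $y_n=\sum_ka_{m_n,k}T^kz_n$. If*
$$\sum_ka_{m_n,k}\|T^kz_n-y_n\|^2\to0\quad\text{and}\quad y_n\rightharpoonup w,$$
*then $w\in F(T)$. If $p_2=q_2=0$, then* (W2) *and* (W3) *may be omitted.*

*Proof.* Clearly $w\in C$. Write $X_k=T^kz_n$, suppressing $n$. These points lie in a ball independent of $n$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform over the stated ranges of indices. Intervals consist of integers, and we pass to subsequences freely.

By Chebyshev's inequality there are finite sets $S=S_n$ with
$$a_{m_n}(S)\to1,\qquad\max_{k\in S}\|X_k-y_n\|\to0.\tag{2.2}$$
Put $s=\min S$ and $t=\max S$. Since $a$ is diffuse, $t-s\to\infty$. Since $X_s-X_t\to0$, we have, uniformly for attractive points $c$ in a bounded set,
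$$k\mapsto\|X_k-c\|^2\text{ is nonincreasing and falls by }o(1)\text{ on }[s,t].\tag{2.3}$$
We shall use (W1) in this form: for $\zeta\in\mathbb T\setminus\{1\}$, the function $k\mapsto\zeta^k$ cannot be constant up to $o(1)$ on sets whose $a_{m_n}$-mass tends to 1.

If $Q(1)<1$, then (2.1) shows that $X_t$ converges to a fixed point, which must be $w$. So assume $Q(1)=1$.

**(a) Suppose that $P$ and $Q$ have a common zero $e^{\mathrm i\theta}$ with $0<\theta<\pi$.** Then
$$P(z)=Q(z)=\frac{z^2-2z\cos\theta+1}{2-2\cos\theta},$$
and (1.1) says that every point $c_j=\sum_ip_iX_{j+i}$ is attractive. Put $R=\|y_n-c_s\|$. If $R\to0$ along a subsequence, then $w$ is attractive and hence fixed. We assume that $R$ is bounded away from zero and derive a contradiction.

Let $U_k=X_k-c_s$ and $b_j=c_j-c_s=\sum_ip_iU_{j+i}$. Apply (2.3) to $c_s$ and $c_j$. We find that $\|U_l\|^2=R^2+o(1)$ on $[s,t]$, and that $l\mapsto\langle U_l,b_j\rangle$ has total variation $o(1)$ there, uniformly in $j$. As $\sum_ip_iU_{s+i}=0$, the latter function is itself $o(1)$. Hence $\|b_j\|=o(1)$ for $j\in[s,t-2]$. Taking norms in $U_{l+2}=2\cos\theta\,U_{l+1}-U_l+o(1)$ gives
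$$\cos\theta\,\big(\langle U_l,U_{l+1}\rangle-R^2\cos\theta\big)=o(1)\qquad(s\le l\le t-2).\tag{2.4}$$

The numbers $\Theta_l=\sum_{j=s}^{t-2}|\langle U_{l+1}-U_l,b_j\rangle|$ satisfy $\sum_{l=s}^{t-1}\Theta_l=o(t-s)$. So there is $l_0\in[s,t-3]$ with $\Theta_{l_0}+\Theta_{l_0+1}+\Theta_{l_0+2}=o(1)$. Let $l\in\{l_0,l_0+1\}$ and put $h_k=\langle U_k,U_l-b_l\rangle$. Since
$$U_l-b_l=-(p_1+p_2)(U_{l+1}-U_l)-p_2(U_{l+2}-U_{l+1}),$$
we get
$$\sum_{j=s}^{t-2}|h_{j+2}-2\cos\theta\,h_{j+1}+h_j|=o(1).$$
The fundamental solution $\sin k\theta/\sin\theta$ of this recurrence is bounded. Therefore, on $[s,t]$, the sequence $h$ differs by $o(1)$ from the exact solution with the same values at $l$ and $l+1$. These values are $R^2+o(1)$ and $\langle U_l,U_{l+1}\rangle+o(1)$. Also, $h$ is constant on $S$ up to $o(1)$, by (2.2).

If $\theta\ne\pi/2$, then (2.4) gives $h_k=R^2\cos((k-l)\theta)+o(1)$. Using both values of $l$, we see that $e^{\mathrm ik\theta}$ is constant on $S$ up to $o(1)$. This contradicts (W1).

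If $\theta=\pi/2$, then $h_k=R^2+o(1)$ for $k\equiv l$ and $h_k=-R^2+o(1)$ for $k\equiv l+2\pmod 4$. Using both values of $l$, we see that, for large $n$, the set $S$ meets at most one even and at most one odd class modulo 4. An even and an odd class are always adjacent, so this contradicts (W2).

From now on, $P$ and $Q$ have no common nonreal zero on $\mathbb T$.

**(b) A limit sequence through $w$.** Take a fixed point as the origin. By thickness there are sets $S'\subset S$ with $M=|S'|\to\infty$ and $N=\operatorname{diam}S'=O(M^2)$. Let $J=[\min S',\max S')$, and put
$$\bar X=\frac1N\sum_{j\in J}X_j,\qquad\phi_k=\|X_k-\bar X\|^2,$$
$$D(j,l)=\sum_iq_i\|X_{j+i}-X_l\|^2-\sum_ip_i\|X_{j+i}-X_{l+1}\|^2\ge0.$$
Summing over $j$ gives $0\le\sum_{j\in J}D(j,l)=N(\phi_l-\phi_{l+1})+O(1)$. Thus $\phi_{l+1}\le\phi_l+O(1/N)$ for all $l$. If $(k,k')$ is a gap of $S'$ of length at most $10N/M$, it follows that
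$$\phi_{k'}-o(1)\le\phi_{k+1}\le\phi_k+o(1).$$
By (2.2), both $\phi_k$ and $\phi_{k+1}$ then equal $\|y_n-\bar X\|^2+o(1)$. At most $M/10$ gaps are longer than $10N/M$. So we can choose such a point $k=j_1$ in the first quarter of the elements of $S'$, and another, $k=j_2$, in the last quarter.

Both ends of $S'$ belong to $S$, so (2.2) gives
$$\sum_{l\in J}D(j,l)=N\sum_i(q_i-p_i)\phi_{j+i}+o(1).$$
Sum this over $j\in[j_1,j_2)$. Since $\sum_i(q_i-p_i)=0$, the main term telescopes to $N$ times a fixed linear combination of $\phi_{j_2}-\phi_{j_1}$ and $\phi_{j_2+1}-\phi_{j_1+1}$. Hence
$$\sum_{j_1\le j<j_2}\ \sum_{l\in J}D(j,l)=o(N)=o(M^2).\tag{2.5}$$

Let $E$ consist of the middle third of the elements of $S'$. For each fixed $j\in\mathbb Z$ and large $n$ we have $E+j\subset[j_1,j_2)$, and we put $v_j^n=|E|^{-1}\sum_{k\in E}X_{k+j}$. By a diagonal argument we may assume that
$$v_j^n\rightharpoonup v_j\in C,\qquad\langle v_j^n,v_l^n\rangle\to G(j,l)\qquad(j,l\in\mathbb Z).$$
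Then $v_0=w$, and $G$ is bounded, symmetric and positive semidefinite. By (2.5), the average of $D(k+j,k'+l)$ over $k,k'\in E$ tends to zero. When the squares are expanded, the squared norms cancel up to $o(1)$, by (2.3). Therefore
$$\sum_ip_iG(j+i,l+1)=\sum_iq_iG(j+i,l)\qquad(j,l\in\mathbb Z).\tag{2.6}$$

Write $Pv_j=\sum_ip_iv_{j+i}$ and $P(T)x=\sum_ip_iT^ix$, and similarly for $Q$. In (1.1) substitute $X_{k+j}$ first for $x$ and then for $y$, average over $k\in E$, and use (2.3). In the limit we obtain, for all $x,y\in C$ and $j\in\mathbb Z$,
$$2\langle Qv_j,y\rangle-2\langle Pv_j,Ty\rangle\le\|y\|^2-\|Ty\|^2,\tag{2.7}$$
$$2\langle v_j,Q(T)x\rangle-2\langle v_{j+1},P(T)x\rangle\le\sum_i(q_i-p_i)\|T^ix\|^2.\tag{2.8}$$
These two inequalities hold whichever fixed point is taken as the origin.

**(c) A spectral representation.** Let $H_{\mathbb C}$ be the complexification of $H$, and extend $\langle\cdot,x\rangle$, $x\in H$, complex linearly. Put $Z=\{\zeta\in\mathbb T:P(\zeta)=\zeta Q(\zeta)\}$. We claim that there are a finite measure $\sigma$ on $Z$ and a bounded linear map $W:L^2(\sigma)\to H_{\mathbb C}$ with
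$$v_j=W(\zeta^j)\qquad(j\in\mathbb Z).\tag{2.9}$$
Weak lower semicontinuity of the norm gives
$$\Big\|\sum_j\chi_jv_j\Big\|^2\le\sum_{j,l}\chi_j\bar\chi_lG(j,l)\tag{2.10}$$
for finitely supported complex sequences $(\chi_j)$, and hence for summable ones.

Suppose first that $P(z)\equiv zQ(z)$, so that $q_2=0$ and $q_0+q_1=1$. Note that

$(*)$ a bounded solution $(f_j)_{j\in\mathbb Z}$ of $q_0f_j+q_1f_{j+1}=0$ vanishes unless $q_0=q_1$, and in that case $f_j=(-1)^jf_0$.

By (2.6), the symmetric kernel $K(j,l)=G(j+1,l+1)-G(j,l)$ solves this equation in each variable. So $K(j,l)=(-1)^{j+l}K(0,0)$. Since $G(j,j)$ is bounded, $K(0,0)=0$. Thus $G(j,l)$ depends only on $j-l$, and Herglotz's theorem gives $G(j,l)=\int\zeta^{j-l}d\sigma$. Now (2.10) yields (2.9).

Suppose next that $P(z)\not\equiv zQ(z)$, so that $Z$ is finite. Each point of $\mathbb T\setminus Z$ lies in an open arc $I$ such that $P(\zeta)\eta^{-1}-Q(\zeta)\ne0$ on $I\times I$. If $\chi(\zeta)=\sum\chi_j\zeta^j$ is smooth and supported in $I$, then
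$$\chi(\zeta)\overline{\chi(\eta)}=\big(P(\zeta)\eta^{-1}-Q(\zeta)\big)\sum_{j,l}\psi_{j,l}\zeta^j\eta^{-l}$$
with summable $(\psi_{j,l})$. By (2.6), the right side of (2.10) is then zero. So for each $x\in H$, the distribution $\chi\mapsto\sum\chi_j\langle v_j,x\rangle$ is supported in $Z$. It is therefore a finite combination of derivatives of point masses. This means that $\langle v_j,x\rangle$ is a combination of the sequences $\zeta^j$, $\zeta\in Z$, with coefficients polynomial in $j$. By boundedness these coefficients are constant. Hence $v_j=\sum_{\zeta\in Z}\zeta^je_\zeta$ for some $e_\zeta\in H_{\mathbb C}$, which is (2.9) with counting measure.

**(d) Choice of the origin.** For $\zeta\in\mathbb T$ put $e_\zeta=W(\mathbf 1_{\{\zeta\}})$. By dominated convergence,
$$\lim_{r\to\infty}\frac1r\sum_{j=0}^{r-1}\zeta^{-j}v_{j+i}=\zeta^ie_\zeta\quad\text{in norm}.$$
Thus $e_1\in C$, and averaging (2.7) over $j$ shows that $e_1$ is attractive. So $e_1\in F(T)$. Move the origin to $e_1$ and delete the atom of $\sigma$ at 1. Then (2.7)–(2.9) still hold, and now $e_1=0$. It suffices to show that $w=0$. Assume that $w\ne0$.

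Let $\zeta\ne1$ and $|\xi|=1$. Average (2.7) and (2.8) over $j$ with the nonnegative weights $1+\operatorname{Re}(\xi\zeta^{-j})$, and then maximize over $\xi$. This gives
$$2|Q(\zeta)\langle e_\zeta,y\rangle-P(\zeta)\langle e_\zeta,Ty\rangle|\le\|y\|^2-\|Ty\|^2\tag{2.11}$$
and, taking $\zeta=-1$,
$$2|\langle e_{-1},(P+Q)(T)x\rangle|\le\sum_i(q_i-p_i)\|T^ix\|^2.\tag{2.12}$$

**(e) Reduction to the frequency $-1$.** We show that
$$P(-1)=Q(-1)=0\quad\text{and}\quad\langle e_{-1},w\rangle=\|w\|^2.\tag{2.13}$$

Let $P(z)\not\equiv zQ(z)$. Then $\|w\|^2=\sum_{\zeta\in Z\setminus\{1\}}\langle e_\zeta,w\rangle$. If $\zeta\in Z\setminus\{1\}$ and $Q(\zeta)\ne0$, then (2.11) and (2.3) show that $\zeta^k\langle e_\zeta,X_k\rangle$ has variation $o(1)$ on $[s,t]$. On $S$ it equals $\zeta^k\langle e_\zeta,w\rangle+o(1)$, so (W1) forces $\langle e_\zeta,w\rangle=0$. Any remaining $\zeta$ is a common zero of $P$ and $Q$, and so equals $-1$. This proves (2.13) in this case.

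Let $P(z)\equiv zQ(z)$ and put $\tilde v_j=Qv_j$, so that $Pv_j=\tilde v_{j+1}$. Apply (2.7) at $y=X_s,\dots,X_{k-1}$, raising $j$ by one each time, and add. By (2.2) and (2.3) there are $\varepsilon_n\to0$ with
$$\langle\tilde v_j,y_n\rangle\le\langle\tilde v_{j+k-s},y_n\rangle+\varepsilon_n\qquad(j\in\mathbb Z,\ k\in S).$$
Put $\nu_n(\zeta)=a_{m_n}(S)^{-1}\sum_{k\in S}a_{m_n,k}\zeta^{k-s}$, and choose integers $K_n\to\infty$ with $K_n\varepsilon_n\to0$. Average the last inequality over $k$ and iterate it $K_n$ times, backwards and forwards. We get
$$\langle W(\zeta^jQ\bar\nu_n^{K_n}),y_n\rangle-K_n\varepsilon_n\le\langle\tilde v_j,y_n\rangle\le\langle W(\zeta^jQ\nu_n^{K_n}),y_n\rangle+K_n\varepsilon_n.$$
By (W1), $\nu_n^{K_n}\to0$ pointwise and boundedly on $\mathbb T\setminus\{1\}$, hence in $L^2(\sigma)$. Therefore $\langle\tilde v_j,w\rangle=0$ for all $j$. Apply $(*)$ to $f_j=\langle v_j,w\rangle$, where $f_0=\|w\|^2\neq0$. We obtain $q_0=q_1$ and $f_j=(-1)^j\|w\|^2$, which gives (2.13).

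**(f) The frequency $-1$.** Write $(P+Q)(z)=(1+z)(\beta_0+\beta_1z)$, where $\beta_0+\beta_1=1$. Put $u_k=(-1)^k\langle e_{-1},X_k\rangle$ and $\Delta_k=u_{k+1}-u_k$. Sum (2.12) over $x=X_s,\dots,X_{t-2}$. The right side telescopes, and (2.3) gives
$$\sum_{k=s}^{t-2}|\beta_0\Delta_k-\beta_1\Delta_{k+1}|=o(1).\tag{2.14}$$
By (2.13), $u_k=(-1)^k\|w\|^2+o(1)$ on $S$.

Suppose that $\beta_0\ne\beta_1$. Then $|\beta_0|\ne|\beta_1|$; let $\rho<1$ be the ratio of the smaller modulus to the larger. Choose integers $K_n\to\infty$ with $K_n\sup_ka_{m_n,k}\to0$. Solving (2.14) in the contracting direction shows that $u$ has variation $O(\rho^{K_n})+o(1)=o(1)$ on $[s+K_n,t-K_n]$. So, for large $n$, the elements of $S$ in this interval all have the same parity. Their mass tends to 1, which contradicts (W1) at $\zeta=-1$.

Suppose that $\beta_0=\beta_1$. Then $\Delta$ has total variation $o(1)$ on $[s,t-1]$. Its mean there is $(u_t-u_s)/(t-s)=o(1)$, so $\max|\Delta_k|=o(1)$. For large $n$, the sequence $u$ changes by at least $\|w\|^2$ across each odd gap of $S$, and the direction of the change alternates from one odd gap to the next. So we can pick a value of $\Delta$ in each odd gap, with alternating signs, whose modulus is at least $\|w\|^2$ divided by the length of the gap. Consequently
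$$\|w\|^2\omega(S)\le\max_{s\le k<t}|\Delta_k|+\sum_{k=s}^{t-2}|\Delta_{k+1}-\Delta_k|=o(1),$$
which contradicts (W3). Hence $w=0\in F(T)$.

Finally, if $p_2=q_2=0$, then case (a) does not occur and $\beta_1=0$ in (f). So (W2) and (W3) are not used. ∎

For the counterexamples we need step sizes that resonate with a given sequence of multipliers. That $\alpha_n\to0$ and $\sum\alpha_n=\infty$ do not by themselves make Halpern's iteration converge is known; see Suzuki [16].

**Lemma 2.2.** *Let $c_n\in\mathbb C$, $|c_n|\le1$ and $|c_n|\to1$. There are $\beta_n\in[0,1/2]$ with $\beta_n\to0$ and $\sum\beta_n=\infty$ such that, whenever $\beta_n\le\alpha_n\le\beta_n+2^{-n-1}$ for all $n$, no solution of*
$$x_{n+1}=\alpha_n+(1-\alpha_n)c_nx_n\tag{2.15}$$
*tends to zero.*

*Proof.* Choose successive disjoint blocks $I_j=[s_j,s_j+3j)$, $j\ge1$, with $s_1\ge2$ and $\prod_{n\in I_j}|c_n|\ge1/2$. For $n\in I_j$ put $\pi_n=\prod_{i\in I_j,\,i>n}c_i$. For some $j$ indices $n\in I_j$, the numbers $\pi_n$ lie in one sector of angle $2\pi/3$. Put $\beta_n=1/(2j)$ at these indices and $\beta_n=0$ elsewhere. Then $\sum_{I_j}\alpha_n\le3/4$, so $\prod_{I_j}(1-\alpha_n)\ge1/4$. Now
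$$x_{s_j+3j}=\theta_jx_{s_j}+\sum_{n\in I_j}\alpha_n\pi_n\prod_{i\in I_j,\,i>n}(1-\alpha_i),\qquad|\theta_j|\le1.$$
The component of the sum along the axis of the sector is at least $1/32-2^{-s_j}$. Hence $x_n\not\to0$. ∎

## 3 Main results

**Theorem 3.1.** *Let $a$ be a diffuse weight matrix.*

(i) *Suppose that $a$ is thick and satisfies* (W1)–(W3). *Let $T:C\to C$ be normally 2-generalized hybrid, assume* (H1)–(H3), *and let $m_n\to\infty$. Then, for every $x_1\in H$, the sequence* (1.3) *converges strongly to the solution $x^*$ of* (1.2). *If $T$ is generalized hybrid, then* (W2) *and* (W3) *may be omitted.*

(ii) *Suppose that one of* (W1)–(W3) *fails. Then there are a 2-generalized hybrid self-mapping of the closed unit disc in $\mathbb R^2$, data satisfying* (H1)–(H3), *a point $x_1$ and a sequence $m_n\to\infty$ for which* (1.3) *does not converge to $x^*$.*

*In particular, a diffuse thick matrix is admissible if and only if it satisfies* (W1)–(W3).

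*Proof of* (i). As in Maingé's method [17], we need to identify weak cluster points only at steps where the distance to $x^*$ hardly decreases. Here we use two consecutive steps.

Put $u_n=T_{r_n}x_n$, $s_n=\|x_n-x^*\|^2$ and $d_n=s_n-\|y_n-x^*\|^2$. We have the identity
$$\|y_n-x^*\|^2=\sum_ka_{m_n,k}\|T^kz_n-x^*\|^2-\sum_ka_{m_n,k}\|T^kz_n-y_n\|^2.$$
Together with (2.1), firm nonexpansiveness of the resolvents and inverse strong monotonicity of $A$, it gives
$$\begin{aligned}s_n\ge d_n\ge{}&\|x_n-u_n\|^2+\lambda_n(2\alpha-\lambda_n)\|Au_n-Ax^*\|^2\\&+\|u_n-z_n-\lambda_n(Au_n-Ax^*)\|^2+\sum_ka_{m_n,k}\|T^kz_n-y_n\|^2.\end{aligned}\tag{3.1}$$

Fix $\tau\in(\gamma\kappa,\bar\gamma)$, and put $\nu=\tau-\gamma\kappa$ and $h=\gamma g(x^*)-Vx^*$. For large $n$ we have $\alpha_n\tau\le1/2$ and $1-2\alpha_n\bar\gamma+\alpha_n^2L^2\le(1-\alpha_n\tau)^2$, so $I-\alpha_nV$ is $(1-\alpha_n\tau)$-Lipschitzian. Hence
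$$\|x_{n+1}-x^*-\alpha_nh\|\le\alpha_n\gamma\kappa\sqrt{s_n}+(1-\alpha_n\tau)\sqrt{s_n-d_n}.\tag{3.2}$$
In particular $\sqrt{s_{n+1}}\le(1-\nu\alpha_n)\sqrt{s_n}+\alpha_n\|h\|$. So $\{x_n\}$, $\{z_n\}$ and $\{y_n\}$ are bounded, and $x_{n+1}-y_n\to0$. Squaring (3.2) and using convexity, we get, for large $n$,
$$s_{n+1}\le(1-\nu\alpha_n)s_n-\tfrac12d_n+2\alpha_n\psi_n,\qquad\psi_n=\langle h,x_{n+1}-x^*\rangle.\tag{3.3}$$

Fix $\varepsilon>0$. We claim that there is $K>0$ such that
$$\psi_n\le\varepsilon+K(d_n+d_{n+1})\quad\text{for all large }n.\tag{3.4}$$
Otherwise, since $\{\psi_n\}$ is bounded, there is a subsequence along which $\psi_n>\varepsilon$, $d_n+d_{n+1}\to0$ and $x_{n+1}\rightharpoonup w$. Along it $y_n\rightharpoonup w$, so (3.1) and Lemma 2.1 give $w\in F(T)$. By (3.1) at the index $n+1$,
$$x_{n+1}-u_{n+1}\to0,\qquad Au_{n+1}\to Ax^*,\qquad u_{n+1}-z_{n+1}\to0.$$
Since $(x_{n+1}-u_{n+1})/r_{n+1}\in Fu_{n+1}$, we obtain $0\in Fw$. Next,
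$$\alpha\|Au_{n+1}-Aw\|^2\le\langle u_{n+1}-w,Au_{n+1}-Aw\rangle\to0.$$
Passing to the limit in $(u_{n+1}-z_{n+1})/\lambda_{n+1}-Au_{n+1}\in Bz_{n+1}$ gives $-Aw\in Bw$. Thus $w\in\Omega$ and $\langle h,w-x^*\rangle\ge\varepsilon$, contrary to (1.2). This proves (3.4).

Put $t_n=s_n-d_n/8$, so that $t_n\ge7s_n/8$. For large $n$ we have $2K\alpha_n\le1/8$, and (3.3) and (3.4) yield
$$t_{n+1}\le(1-\nu\alpha_n)s_n-\tfrac38d_n+2\varepsilon\alpha_n\le(1-\nu\alpha_n)t_n+2\varepsilon\alpha_n.$$
Since $\sum\alpha_n=\infty$, it follows that $\limsup t_n\le2\varepsilon/\nu$. As $\varepsilon$ is arbitrary, $s_n\to0$.

*Proof of* (ii). Let $C$ be the closed unit disc in $H=\mathbb C=\mathbb R^2$. Take $A=0$, $V=I$, $g\equiv1$, $\gamma=1$ and $\kappa=1/4$, and let $B=F$ be the normal cone operator of $C$. In each example $F(T)=\{0\}$, so $x^*=0$. For $|x_1|<1$ and $\alpha_n<1$, we have $|x_n|<1$ and $z_n=x_n$ for all $n$. If $y_n=c_nx_n$, the scheme reduces to (2.15). Since $c_nx_n\ne1$, distinct values of $\alpha_n$ give distinct values of $x_{n+1}$.

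**(a) Failure of (W1).** Choose $\zeta\in\mathbb T\setminus\{1\}$ and $m_n\to\infty$ such that $c_n=\sum_ka_{m_n,k}\zeta^k$ satisfies $|c_n|\to1$. Take the nonexpansive mapping $Tx=\zeta x$ and apply Lemma 2.2.

**(b) Failure of (W2).** Choose $r$ and $m_n\to\infty$ such that the $a_{m_n}$-mass of the classes $r$ and $r+1$ modulo 4 tends to 1. Put $\xi_n=(-1)^re^{\mathrm i/n}$, and let $(\tau_n(k))_{k\ge0}$ be the 4-periodic sequence $1,\xi_n,-1,-\xi_n,\dots$. Then $\tau_n(r+1)/\tau_n(r)\to1$, so $c_n=\sum_ka_{m_n,k}\tau_n(k)$ satisfies $|c_n|\to1$.

Start (2.15) at $x_1=1/2$. Choose the $\alpha_n$ successively in the intervals of Lemma 2.2 so that all $x_n\ne0$ and the four-point sets $\{\tau_n(k)x_n:k\ge0\}$ are pairwise disjoint. Only finitely many values are excluded at each step. Define $T0=0$ and $T(\tau_n(k)x_n)=\tau_n(k+1)x_n$.

On each circle $|x|=\rho\in(0,1]$, infinitely many antipodal pairs remain. Match them in couples $\{\pm b\},\{\pm b'\}$, and let $T$ act by $b\mapsto b'\mapsto-b\mapsto-b'\mapsto b$. Then $|Tx|=|x|$ and $T^2x=-x$ on $C$. So (1.1) holds with $P=Q=(1+z^2)/2$, both sides being $|x|^2+|y|^2$. By construction $y_n=c_nx_n$, and Lemma 2.2 gives $x_n\not\to0$.

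**(c) Failure of (W3).** We first give a sufficient condition for (1.1). For $T:C\to C$ put
$$E(x)=|x|^2-|Tx|^2,\qquad Nx=x+Tx,\qquad N_2x=x+2Tx+T^2x,$$
and suppose that
$$4|Nx|^2\le E(x),\qquad|N_2x|\le2\big(E(x)+E(Tx)\big)\qquad(x\in C).\tag{3.5}$$
Take
$$P(z)=\tfrac14(1+z)^2+2(z^2-1),\qquad Q(z)=\tfrac14(1+z)^2-2(z^2-1).$$
With these coefficients, (1.1) is equivalent to
$$\tfrac12\langle N_2x,y-Ty\rangle-4\langle NTx-Nx,Ny\rangle\le4\big(E(x)+E(Tx)\big)+E(y).$$
The left side is at most $|N_2x|+2|NTx|^2+2|Nx|^2+4|Ny|^2$. So (3.5) implies that $T$ is 2-generalized hybrid.

We now perturb the mapping $-I$ so that certain orbits make an extra half-turn across each odd gap. Since (W3) fails, there are $m_n\to\infty$ and finite sets $S_n$ with $a_{m_n}(S_n)\to1$ and $\omega(S_n)\to0$. As $a$ is diffuse, we may delete initial elements so that $\min S_n\to\infty$, and then adjoin 0. Both limits are preserved.

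Fix $n$ and put $t=\max S_n$. Let $\vartheta_k=\pi/(l'-l)$ if $l\le k<l'$ for an odd gap $(l,l')$ of $S_n$, and $\vartheta_k=0$ otherwise. Put
$$\eta_k=\vartheta_k^2+|\vartheta_{k+1}-\vartheta_k|,\qquad\delta_k=\begin{cases}24\eta_k+1/(nt),&0\le k<t,\\0,&k\ge t.\end{cases}$$
Then
$$\sum_k\delta_k\le24(\pi^2+2\pi)\,\omega(S_n)+1/n\to0.$$
Replacing finitely many $S_n$ by $\{0\}$, we may assume that $\sum_k\delta_k\le1/16$ for every $n$. Define
$$\tau_n(k)=(-1)^k\Big(1-\sum_{l<k}\delta_l\Big)\exp\Big(\mathrm i\sum_{l<k}\vartheta_l\Big).$$
An element $k\in S_n$ has the same parity as the number of odd gaps before it, so $\tau_n(k)=1-\sum_{l<k}\delta_l$ for such $k$. Hence $c_n=\sum_ka_{m_n,k}\tau_n(k)\to1$.

Start (2.15) at $x_1=7/8$, and take $\alpha_n\in(\beta_n,\sqrt{\beta_n})$, where
$$\beta_n=\max\Big\{\frac1{n+1},\ \frac{4|1-c_n|}{1+4|1-c_n|}\Big\}.$$
Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. From $|1-x_{n+1}|\le(1-\alpha_n)(|1-c_n|+|1-x_n|)$ we get $|1-x_n|\le1/4$ for all $n$. As in (b), choose the $\alpha_n$ so that the finite sets $O_n=\{\pm\tau_n(k)x_n:k\ge0\}$ are pairwise disjoint. Define
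$$T(\pm\tau_n(k)x_n)=\pm\tau_n(k+1)x_n,\qquad Tx=-x\quad\text{for }x\notin\bigcup_nO_n.$$
This is well defined, because $|\tau_n(k)|$ decreases strictly on $[0,t]$ and $\tau_n(k+1)=-\tau_n(k)$ for $k\ge t$. Also $F(T)=\{0\}$, $y_n=c_nx_n$ and $x_n\not\to0$.

It remains to check (3.5). All its terms vanish unless $x=\pm\tau_n(k)x_n$ with $k<t$. In that case put $R_l=|\tau_n(l)x_n|\in[1/2,1]$ and $D_l=R_l-R_{l+1}=\delta_l|x_n|$. Then
$$16\eta_k\le D_k\le\tfrac1{16},\qquad D_k\le E(x),\qquad D_{k+1}\le E(Tx).$$
Since $|Nx|\le D_k+\vartheta_k$, we have $4|Nx|^2\le8(D_k^2+\eta_k)\le D_k\le E(x)$. Finally,
$$\begin{aligned}|N_2x|&=|R_{k+2}e^{\mathrm i\vartheta_{k+1}}-2R_{k+1}+R_ke^{-\mathrm i\vartheta_k}|\\&\le D_k+D_{k+1}+|\vartheta_{k+1}-\vartheta_k|+(2-2\cos\vartheta_k)\\&\le D_k+D_{k+1}+\eta_k\le2\big(E(x)+E(Tx)\big).\end{aligned}$$
This proves (3.5) and completes the proof. ∎

**Remark 3.2.** The examples work for any sequence $m_n\to\infty$ along which the limits chosen in (a), (b) or (c) hold. If those limits hold along all rows, one may take $m_n=n$, as in Theorem 1.1.

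## 4 Applications

We first recover Theorem 1.1 and extend it to all strongly regular means.

**Theorem 4.1.** *Every strongly regular weight matrix is admissible.*

*Proof.* Put $\varepsilon_m=\sum_k|a_{m,k+1}-a_{m,k}|\to0$. Then $a_{m,k}\le\varepsilon_m$ and $|1-\zeta|\,|\sum_ka_{m,k}\zeta^k|\le2\varepsilon_m$ on $\mathbb T$. So $a$ is diffuse and satisfies (W1). The mass of each class modulo 4 tends to $1/4$, which gives (W2).

Fix $M\ge1$ and let $a_m(S)\ge7/8$. For large $m$ and $0\le i<2M$,
$$a_m(\{k:k+i\in S\})\ge\tfrac78-2i\varepsilon_m\ge\tfrac34.$$
The cases $i=0,1$ show that $S$ contains two consecutive integers, so (W3) holds. Summing over $i$ shows that some interval of $2M$ integers contains at least $M$ elements of $S$, so $a$ is thick. Apply Theorem 3.1. ∎

Next, call a sequence of integers $0\le k_1<k_2<\cdots$ *admissible* if the matrix of the means $\frac1m\sum_{i=1}^mT^{k_i}$ is admissible. Put $\ell_i=k_{i+1}-k_i$.

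**Theorem 4.2.**

(i) *Suppose that $k_i=O(i^2)$, or that $\{\ell_i\}$ is eventually nondecreasing. Then $\{k_i\}$ is admissible if and only if* (W1)–(W3) *hold.*

(ii) *Let $k_i=f(i)$, where $f$ is a polynomial that is integer-valued, nonnegative and strictly increasing on the positive integers. Then $\{k_i\}$ is admissible if and only if $\deg f\le2$, the numbers $k_i-k_1$ have greatest common divisor 1, and the $k_i$ meet at least three residue classes modulo 4.*

(iii) *For $c\ge1$, the sequence $k_i=\lfloor i^c\rfloor$ is admissible if and only if $c<2$.*

*Proof.* All these matrices are diffuse, so (W1)–(W3) are necessary.

(i) If $k_i=O(i^2)$, the matrix is thick: when $a_m(S)\ge1/2$, take $S'=S\cap\{k_1,\dots,k_m\}$. If $\{\ell_i\}$ is eventually nondecreasing and (W3) holds, apply (W3) to $\{k_i:\delta m\le i\le m\}$. This gives $\delta\le m/\ell_{\lceil\delta m\rceil}$ for large $m$, so $\ell_i=O(i)$ and again $k_i=O(i^2)$. Now use Theorem 3.1.

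For (ii) and (iii) we use two observations.

- If $\sum1/\ell_i<\infty$, then the sets $\{k_i:\sqrt m\le i\le m\}$ show that (W3) fails.
- If $\ell_i=O(i)$ and the indices with odd $\ell_i$ have positive lower density, then (W3) holds. Indeed, a set $S$ with $a_m(S)\ge1-\delta$ contains both $k_i$ and $k_{i+1}$ for all but at most $2\delta m$ indices $i<m$. Each such pair with odd $\ell_i$ encloses an odd gap of $S$ of length $O(m)$. So $\omega(S)$ is bounded below when $\delta$ is small and $m$ is large.

(ii) If $\deg f\ge3$, then (W3) fails by the first observation. Let $\deg f\le2$. If $\zeta$ is not a root of unity, Weyl's theorem gives $\frac1m\sum_{i\le m}\zeta^{f(i)}\to0$. If $\zeta$ has order $q\ge2$, then $\zeta^{f(i)}$ is periodic, and its mean has modulus 1 exactly when $f$ is constant modulo $q$. So (W1) is equivalent to the condition on the greatest common divisor.

Under that condition both parities occur. By periodicity, (W3) then holds by the second observation, and (W2) holds exactly when at least three classes modulo 4 occur. Apply (i).

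(iii) The cases $c=1$ and $c=2$ follow from (ii), since squares are congruent to 0 or 1 modulo 4. For $c>2$ we have $\sum1/\ell_i<\infty$.

Let $1<c<2$. We use the theorem of Fejér and van der Corput [18, Chapter 1, Theorem 3.5]: if, for some $r\ge1$, $f^{(r)}(x)$ eventually tends monotonically to 0 and $x|f^{(r)}(x)|\to\infty$, then $\{f(i)\}$ is uniformly distributed modulo 1. It applies to $f(x)=hx^c+h'(x+1)^c$ for every real pair $(h,h')\ne(0,0)$, with $r=2$ if $h+h'\ne0$ and $r=1$ otherwise.

By Weyl's criterion, the pairs $(i^c/2,(i+1)^c/2)$ are uniformly distributed modulo 1. So the indices with odd $\ell_i$ have density $1/2$, and (W3) holds.

For real $\theta\notin\mathbb Z$, write $e^{2\pi\mathrm i\theta\lfloor x\rfloor}=e^{2\pi\mathrm i\theta x}\Phi(x)$, where $\Phi$ is 1-periodic and Riemann integrable. Approximate $\Phi$ in $L^1[0,1]$ by trigonometric polynomials. Since $i^c$ and all $(\theta+h)i^c$, $h\in\mathbb Z$, are uniformly distributed, we obtain $\frac1m\sum_{i\le m}e^{2\pi\mathrm i\theta k_i}\to0$. This gives (W1) and (W2), and (i) applies. ∎

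**Example 4.3.** The triangular numbers $1,3,6,10,\dots$ are admissible. Yet for the rotation $Tx=\zeta x$ with $\zeta=e^{2\pi\mathrm i/3}$, the corresponding means converge to $(2+\zeta)x/3$, which is not a fixed point when $x\ne0$. So admissibility does not require a mean ergodic theorem.

The matrix of the squares is thick and satisfies (W1). Hence, under (H1)–(H3), the scheme with $y_n=\frac1n\sum_{i=1}^nT^{i^2}z_n$ converges to $x^*$ for every generalized hybrid $T$. It fails for some 2-generalized hybrid $T$, because (W2) is violated. The cubes satisfy (W1) and (W2) but violate (W3). By Remark 3.2, both failures occur with $m_n=n$.

**Remark 4.4.** The applications in [9, Section 4] to variational inequalities and mixed equilibrium problems arise from particular choices of $B$ and $F$. Under (H1)–(H3), they therefore hold with any admissible matrix in place of the Cesàro matrix.

## References

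1. Maruyama, T, Takahashi, W, Yao, M: Fixed point and mean ergodic theorems for new nonlinear mappings in Hilbert spaces. J. Nonlinear Convex Anal. **12**, 185–197 (2011)
2. Kocourek, P, Takahashi, W, Yao, J-C: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497–2511 (2010)
3. Kondo, A, Takahashi, W: Attractive point and weak convergence theorems for normally N-generalized hybrid mappings in Hilbert spaces. Linear Nonlinear Anal. **3**, 297–310 (2017)
4. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A-B **280**, A1511–A1514 (1975)
5. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. **211**, 71–83 (1997)
6. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
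7. Hojo, M, Takahashi, W, Termwuttipong, I: Strong convergence theorems for 2-generalized hybrid mappings in Hilbert spaces. Nonlinear Anal. **75**, 2166–2176 (2012)
8. Lin, L-J, Takahashi, W: A general iterative method for hierarchical variational inequality problems in Hilbert spaces and applications. Positivity **16**, 429–453 (2012)
9. Wangkeeree, R, Boonkong, U: A general iterative method for two maximal monotone operators and 2-generalized hybrid mappings in Hilbert spaces. Fixed Point Theory Appl. **2013**, 246 (2013)
10. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**, 959–961 (1976)
11. Hojo, M: Weak and strong convergence theorems for generalized nonlinear mappings in Hilbert spaces. RIMS Kôkyûroku **1923** (2014)
12. Takahashi, W: Weak and strong convergence theorems for semigroups of not necessarily continuous mappings. RIMS Kôkyûroku **1923** (2014)
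13. Kondo, A, Takahashi, W: Strong convergence theorems of Halpern's type for normally 2-generalized hybrid mappings in Hilbert spaces. J. Nonlinear Convex Anal. **19**, 617–631 (2018)
14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
15. Takahashi, W, Takeuchi, Y: Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. J. Nonlinear Convex Anal. **12**, 399–406 (2011)
16. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
17. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
18. Kuipers, L, Niederreiter, H: Uniform Distribution of Sequences. Wiley, New York (1974)
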